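\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\OO}{\mathbb{O}}
\newcommand{\hh}{\mathsf{h}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\intr}{int}

\title{An Order Barrier for Fixed-Dictionary Kernel and Koopman Estimates of the Domain of Attraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
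\maketitle

\begin{abstract}
Kernel, Koopman and sum-of-squares methods usually report the domain of attraction (DOA) of an equilibrium as a level set of a function from a linear space that does not depend on the system. We show that this output format alone can cancel the benefit of smoothness. For every $d\ge3$ and $\eta>0$ we construct a family of $C^\infty$ flows in $\R^d$ with the following property. Whichever spaces of dimension $N$ are used, for almost every member and all large $N$, every level set misclassifies states at distance at least $N^{-(1+\eta)/(d-2)}$ from the DOA boundary, and misclassifies a volume of at least $N^{-1-\eta}$. For discrete-time systems the distance becomes $N^{-(1+\eta)/d}$, so no dictionary has a better worst-case exponent than a uniform grid. On the same flows, iterating a map fitted to $n$ well-spread noise-free snapshots until it enters a known target set locates the boundary within $O(n^{-s/d})$ for every $s$. For each $s\ge2$ this is the minimax rate over nearby systems with $C^s$ flow maps. A weaker barrier holds near every smooth system in which a periodic orbit with one unstable multiplier has a transverse homoclinic orbit and an unstable manifold densely shared by two basins. The main tool is a sign-rank bound that is sharp up to logarithms.
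\end{abstract}

\section{Introduction}
The domain of attraction (DOA) of a stable equilibrium consists of the states from which a nonlinear system recovers. Zubov \cite{zubov} described it through a level set of one scalar function, and most computational methods follow this description. They fix a finite-dimensional function space, select an element of it, and apply a threshold. The space consists of polynomials in sum-of-squares programming \cite{henrion,jones}, of derivatives of radial functions in collocation \cite{giesl}, and of dictionary functions in Zubov--Koopman learning \cite{meng}. Linearity of the space is what makes the selection a convex problem.

Tang \cite{tang} recently gave a data-driven method of this kind together with a convergence theory. From $n$ snapshots, kernel ridge regression yields a closed-form estimate of the Zubov function. Under a sufficiently large cost and a boundedness condition on the Zubov--Koopman operator, its error decreases with the fill distance of the sample. The regression error improves with smoothness, and the method is put forward as an efficient alternative to nonconvex learning. The guarantee, however, concerns a function, whereas the object of interest is a set. Does smoothness also make the estimated \emph{set} more accurate, and does the convex route extract as much from the data as any other?

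Existing negative results address other questions. They concern the computability of basins \cite{graca}, the learning of Koopman spectra \cite{colbrook}, exact linear immersions of systems with several limit sets \cite{ozay}, and the number of samples needed for finite-time reachable sets \cite{mallada} or for level sets of smooth functions \cite{bachoc}. Lower bounds on samples apply equally to all estimators, so they cannot separate linear from nonlinear ones. For polynomials one can count sign changes along a line, but this says nothing about a dictionary designed for the systems at hand.

The appropriate notion is the sign-rank, which learning theory uses to limit embeddings into half-spaces \cite{bendavid}. Its standard lower bound is due to Forster \cite{forster} and was extended to pattern matrices in \cite{razborov,sherstov}. For the matrices arising here, that method gives only the square root of the true value. We determine the true value up to logarithms, and show that small smooth perturbations write these matrices into a fractal basin boundary of the type studied in \cite{mcdonald}.

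\paragraph{Technical contributions.} Say that a method with $N$ basis functions or samples has order $\nu$ if it locates the boundary within $O(N^{-\nu/d})$.
\begin{enumerate}[label=(\roman*)]
\item For $d\ge3$ and $\eta>0$ we construct $C^\infty$ flows on which every level-set method with system-independent function spaces has order at most $(1+\eta)d/(d-2)$, even if its coefficients are chosen with full knowledge of the system. For discrete-time systems the bound is $1+\eta$, and order one is attained by a grid (Theorem \ref{th:barrier}).
\item On the same flows, iterating the learned one-step map toward a known target set has order $s$ for every $s$, and this is minimax optimal for $C^s$ flow maps, $s\ge2$ (Theorem \ref{th:optimal}). Hence the barrier does not come from a lack of information.
\item Near every system with a chaotic boundary in the sense of Assumption \ref{as:chaos}, the worst-case order of these level-set methods over a $C^s$ neighborhood is $o(s)$ as $s\to\infty$ (Theorem \ref{th:general}).
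\end{enumerate}

\paragraph{Organization and notation.} Section \ref{sec:prelim} defines the errors and the class of estimators. Section \ref{sec:barrier} states the barrier, Section \ref{sec:learning} shows how to overcome it, and Section \ref{sec:example} constructs the hard systems. Proofs are collected in the Appendix. We write $|D|$ for the outer Lebesgue measure of a set, $B(x,r)$ for a closed ball, and $[K]=\{1,\dots,K\}$. The constants $c,C>0$ may change from line to line.

\section{Preliminaries}\label{sec:prelim}
Let $S_f^t$ be the flow of $\dot x=f(x)$, and let $\A=\A_f=\{x\in\R^d:S_f^t(x)\to0\}$ be the DOA.

\begin{assumption}[System]\label{as:system}
The vector field $f$ is $C^\infty$ with compact support in $\R^d$, $f(0)=0$, and $\mathrm Df(0)$ is Hurwitz. The state space $\X$ is a compact, forward invariant Lipschitz domain with $0\in\intr\X$.
\end{assumption}

\subsection{Error Criteria and Level-Set Schemes}
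\begin{definition}[Errors]
An estimate $\widehat\A\subset\X$ misclassifies the set $\mathbb M=(\widehat\A\,\triangle\,\A)\cap\X$. Its \emph{resolution} and its \emph{volume error} are
\[
\res(\widehat\A,f)=\sup_{x\in\mathbb M}\dist(x,\partial\A),\qquad \vol(\widehat\A,f)=|\mathbb M|.
\]
\end{definition}

\begin{definition}[Level-set scheme]\label{def:scheme}
A \emph{level set} of a linear space $V$ of Borel functions on $\X$ is a set $\{g>\vartheta\}$ or $\{g\ge\vartheta\}$ with $g\in V$ and $\vartheta\in\R$. A \emph{level-set scheme} specifies, for each $N$, a list of such spaces of dimension at most $N$. The length of the list is bounded by a polynomial in $N$. We denote by $\res_N(f)$ and $\vol_N(f)$ the infima of the two errors over all level sets of all spaces in the list.
\end{definition}

The spaces need no regularity and may be tailored to a family of systems, but not to the individual member. Because of the infimum, a lower bound on $\res_N$ applies to every training procedure.

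\begin{remark}[Scope]\label{rem:scope}
The estimate of \cite{tang} lies in the span of the constant function and the kernel sections at the $n$ sample sites. It is therefore covered with $N=n+1$, for any kernel, cost, sampling interval, regularization, truncation and threshold. The list allows the bandwidth to be tuned over a grid. Also covered are extended dynamic mode decomposition with a fixed dictionary, polynomials, splines, random features, and quotients $g_1/g_2$ with $g_1,g_2\in V$ and $g_2>0$. Trained neural networks, centers placed at observed successor states, and the removal of connected components after thresholding are not covered.
\end{remark}

\begin{remark}[A benchmark]\label{rem:grid}
Indicator functions of grid cubes give $\res_N(f)\le CN^{-1/d}$ for every system, since only cubes meeting $\partial\A$ need contain errors. Thus order one requires no smoothness.
\end{remark}

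\subsection{Three Known Results}
\begin{lemma}[Forster \cite{forster}]\label{lem:forster}
Let $v_1,\dots,v_M\in\R^N$, $M\ge N$, be such that any $N$ of them are linearly independent. There is an invertible matrix $R$ for which the unit vectors $v_i'=Rv_i/|Rv_i|$ satisfy $\sum_iv_i'v_i'^\top=(M/N)I$.
\end{lemma}

\begin{lemma}[Bonami's inequality, see {\cite[Chapter 9]{odonnell}}]\label{lem:bonami}
If $Y$ is a polynomial of degree at most $m$ in independent uniform signs and $q\ge2$, then $\mathbb E|Y|^q\le\big((q-1)^m\,\mathbb EY^2\big)^{q/2}$.
\end{lemma}

\begin{lemma}[Local polynomial reproduction {\cite[Theorem 3.14]{wendland}}]\label{lem:local}
Let $s\ge1$ be an integer. Suppose that $x_1,\dots,x_n\in\X$ have fill distance $\hh=\sup_{x\in\X}\min_i|x-x_i|\le\hh_0$. For each $x\in\X$ there are weights $\omega_i(x)$ such that $\sum_i\omega_i(x)\pi(x_i)=\pi(x)$ for all polynomials $\pi$ of degree less than $s$, $\sum_i|\omega_i(x)|\le C$, and $\omega_i(x)=0$ when $|x-x_i|>C\hh$. The constants $\hh_0$ and $C$ depend only on $\X$ and $s$.
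\end{lemma}

\section{Sign Patterns and the Order Barrier}\label{sec:barrier}
\subsection{Sign Patterns That No Small Space Realizes}
Take $m$ tables $\theta_1,\dots,\theta_m:[K]\to\{0,1\}$ filled with independent fair bits, and a predicate $P:\{0,\dots,m\}\to\{\pm1\}$. They define the pattern
\begin{equation}\label{eq:pattern}
\sigma_\theta(w)=P\big(\theta_1(w_1)+\dots+\theta_m(w_m)\big),\qquad w\in[K]^m .
\end{equation}
It has $K^m$ entries but is described by only $mK$ bits.

\begin{lemma}[Sign-rank bound]\label{lem:sign}
Suppose that $P$ changes sign at least $r$ times. There is a constant $C_P$, equal to $1$ for $P(t)=(-1)^t$, such that for every $q\ge2$ and every space $V$ of functions on $[K]^m$ with $\dim V\le N$,
\[
\Pr\big(\exists g\in V:\ \sigma_\theta(w)g(w)>0\text{ for all }w\big)\le K^m\big(C_P\,q^mN/K^r\big)^{q/2}.
\]
\end{lemma}

Fix $P$ with exactly $r$ sign changes. Taking $q=2m\log K$ shows that a space realizing all patterns has dimension at least $cK^r/\log^mK$. Dimension $\binom mrK^r$ suffices, because $\sigma_\theta$ is the sign of a polynomial of degree $r$ in $\sum_j\theta_j(w_j)$. The spectral method of \cite{razborov,sherstov} gives the order $K^{r/2}$. Our proof keeps its two ingredients, Forster's position and a dual polynomial. It replaces the spectral norm by the maximum norm of a projection, a step borrowed from work on $\ell_1$ subspace embeddings \cite{talagrand,cohen}.

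\begin{lemma}[From patterns to sets]\label{lem:transfer}
Let $P$, $r$ and $q$ be as above. Let $D_w\subset\X$, $w\in[K]^m$, be fixed disjoint Borel sets of volume at least $\upsilon>0$. Let $f$ be a random system such that each $D_w$ has distance at least $\delta$ from $\partial\A_f$, lies in $\A_f$ if $\sigma_\theta(w)=1$, and misses $\A_f$ otherwise. Let $V$ be a space of Borel functions with $\dim V\le N$. Outside an event of probability at most
\begin{equation}\label{eq:failure}
2K^m\big(C_P\,q^m(N+1)/K^r\big)^{q/2},
\end{equation}
every level set $\widehat\A$ of $V$ satisfies $\res(\widehat\A,f)\ge\delta$ and $\vol(\widehat\A,f)\ge\upsilon/2$.
\end{lemma}

\subsection{The Barrier}
\begin{theorem}[Order barrier]\label{th:barrier}
Let $\eta>0$, and give $\{0,1\}^{\mathbb N}$ the fair coin measure.
\begin{enumerate}[label=(\roman*)]
\item For every $d\ge3$ there are $\X$ and $f_0$ satisfying Assumption \ref{as:system} with the following property. Each neighborhood $\{\|f-f_0\|_{C^s}\le\rho\}$ contains a family $\{f_\theta:\theta\in\{0,1\}^{\mathbb N}\}$ that satisfies Assumption \ref{as:system} and has uniformly bounded derivatives of each order. For every level-set scheme and almost every $\theta$,
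\[
\res_N(f_\theta)\ge N^{-(1+\eta)/(d-2)}\quad\text{and}\quad\vol_N(f_\theta)\ge N^{-1-\eta}\qquad\text{for all large }N.
\]
\item For every $d\ge1$ the same holds for discrete-time systems, given by smooth, not necessarily invertible, self-maps of a cube in $\R^d$ with an exponentially stable fixed point. In this case $d-2$ is replaced by $d$.
\end{enumerate}
\end{theorem}

The family is chosen before the scheme, and a single member defeats the scheme at all large $N$. By Fubini's theorem, the conclusion also holds almost surely for random sites or features drawn independently of $\theta$. By Remark \ref{rem:grid}, the resolution exponent in (ii) is sharp up to $\eta$.

\subsection{General Chaotic Boundaries}
The proof of Theorem \ref{th:barrier} uses a specially designed system. A loss of order also occurs near systems with no special structure.

\begin{assumption}[Chaotic boundary]\label{as:chaos}
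There is a hyperbolic periodic orbit $\Gamma\subset\intr\X$ with exactly one multiplier outside the unit circle and with a transverse homoclinic orbit. There is a compact, invariant, asymptotically stable set that does not contain $0$, with basin $\A'$. The local unstable manifold of $\Gamma$ meets both $\A$ and $\A'$, and its points in $\A\cup\A'$ are dense in it.
\end{assumption}

\begin{theorem}[Loss of order at a chaotic boundary]\label{th:general}
Let $f_0$ satisfy Assumptions \ref{as:system} and \ref{as:chaos}, and let $\eta>0$. There is $s_0$ such that for every integer $s\ge s_0$, every $\rho>0$, every level-set scheme and all large $N$, some $f$ satisfying Assumption \ref{as:system} has
\[
\|f-f_0\|_{C^s}\le\rho,\qquad\res_N(f)\ge N^{-\eta s},\qquad\vol_N(f)\ge N^{-\eta s}.
\]
\end{theorem}

\section{Learning Beyond the Barrier and Error Analysis}\label{sec:learning}
Fix $\Delta t>0$ and put $F=S_f^{\Delta t}$. The data are noise-free snapshots $(x_i,F(x_i))$, $i=1,\dots,n$.

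\subsection{Iterating the Learned Map}
Algorithm \ref{alg} is the familiar plug-in rule. It applies a learned Koopman operator once, to the coordinate functions, and returns to the state space after each step, as in reprojection methods \cite{vangoor}. The fit is linear in the data. The output, however, is built by composition and is not confined to a fixed linear space.

\begin{algorithm}[ht]
\caption{DOA estimation by composition}\label{alg}
\KwIn{snapshots; an integer $s\ge1$; a compact neighborhood $\OO$ of the origin (the target set)}
Set $\widehat F(x)=\sum_i\omega_i(x)F(x_i)$ with the weights of Lemma \ref{lem:local}\;
\Return{$\widehat\A=\{x\in\X:\widehat F^j(x)\in\OO\text{ for some }j\ge0\}$}\;
\end{algorithm}

An \emph{$\eps$-chain} is an infinite sequence with $|x^{j+1}-F(x^j)|\le\eps$ for all $j\ge0$.

\begin{assumption}[Shadowing of fates]\label{as:shadow}
There are $C_*,\eps_*>0$ such that, for $\eps\le\eps_*$, every $\eps$-chain starting at $x\in\X$ stays in $\X$. If it visits $\OO$, then $\dist(x,\A)\le C_*\eps$. Otherwise $\dist(x,\R^d\setminus\A)\le C_*\eps$.
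\end{assumption}

This is a weak form of Lipschitz shadowing, a property of all structurally stable flows on closed manifolds \cite{pilyugin}. For the hard systems we verify it directly.

\begin{proposition}[Full order]\label{prop:upper}
Under Assumptions \ref{as:system} and \ref{as:shadow}, Algorithm \ref{alg} satisfies $\res(\widehat\A,f)\le C\hh^s$ for all small $\hh$. The constants depend only on $\X$, $s$, $C_*$, $\eps_*$ and a bound on the derivatives of $F$ of order $s$.
\end{proposition}

\subsection{The Minimax Rate}
With $\X$ and $f_0$ from Theorem \ref{th:barrier}(i), let $\mathcal F_s(\rho)$ consist of the systems that satisfy Assumption \ref{as:system} and
\[
\|f-f_0\|_{C^1}\le\rho,\qquad\|S_f^{\Delta t}-S_{f_0}^{\Delta t}\|_{C^s}\le\rho .
\]

\begin{theorem}[Optimal rate on the hard systems]\label{th:optimal}
There are a target set $\OO$ and constants $\rho_0,\alpha>0$, all independent of $s$, such that the following hold.
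\begin{enumerate}[label=(\roman*)]
\item Let $f$ satisfy Assumption \ref{as:system} and $\|f-f_0\|_{C^1}\le\rho_0$. For every integer $s\ge1$ and all small $\hh$, Algorithm \ref{alg} gives
\[
\res(\widehat\A,f)\le C\hh^s,\qquad\vol(\widehat\A,f)\le C\hh^{\alpha s}.
\]
The constants depend on $f$ only through a bound on the derivatives of $F$ of order $s$.
\item For every integer $s\ge2$, every $0<\rho\le\rho_0$ and all large $n$,
\[
c\,n^{-s/d}\le\inf\ \sup_{f\in\mathcal F_s(\rho)}\res(\widehat\A,f)\le C\,n^{-s/d}.
\]
The infimum is over all nonadaptive choices of $n$ sites and all maps from snapshots to sets.
\end{enumerate}
\end{theorem}

Every system that satisfies Assumption \ref{as:system} and is sufficiently $C^s$-close to $f_0$ belongs to $\mathcal F_s(\rho)$. This class therefore contains a family as in Theorem \ref{th:barrier}. To reach resolution $\delta$ on it, $O(\delta^{-d/s})$ snapshots suffice, but a level-set scheme needs at least $\delta^{-(d-2)/(1+\eta)}$ basis functions. In particular, for every integer $s>d/(d-2)$ there is such a class on which the estimator of \cite{tang} misses the optimal rate by a power of $n$, whatever kernel it uses. This does not conflict with the bound in \cite{tang}, which is a bound on the Zubov function.

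\section{The Hard Example}\label{sec:example}
The example is analytic and involves no numerical computation. An expanding map shifts the digits of the initial state, a small perturbation looks up blocks of digits in tables, and the parity of the retrieved bits decides the fate. The use of smooth shifts as computing devices goes back to Moore \cite{moore}.

Put $k=d-2$ for flows and $k=d$ for maps. Choose $\lambda\in(3,4)$ close to $3$ and a large integer $p\ge2$ so that
\begin{equation}\label{eq:gamma}
\gamma:=k\Big(1-\frac1p\Big)\frac{\log3}{\log\lambda}>\frac{k}{1+\eta}.
\end{equation}

\subsection{A Bistable Interval Map}
Let $a=(\lambda-3)/4$, $I=[-1,1]$, $I^+=[-1-a,1+a]$, and
\[
\phi_{\pm1}(t)=\pm(1-1/\lambda)+t/\lambda,\qquad\phi_0(t)=-t/\lambda .
\]
Each $\phi_\sigma$ maps $I$ into $I$. The three \emph{branches} $\phi_\sigma(I^+)$ are disjoint subsets of $I^+$. Choose a closed interval $J$ of positive length strictly between the left and middle branches. Choose a smooth odd function $G:\R\to[-2,2]$ with
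\[
G\circ\phi_\sigma=\mathrm{id}\text{ on }I^+,\qquad|G|\ge1+a\text{ off the branches},\qquad G=2\text{ on }J\cup[1+a/2,\infty).
\]
This is a smooth version of a standard model of a fractal basin boundary \cite{mcdonald}. The \emph{digits} of a point are the indices of the branches that its orbit visits until it first leaves them. For $u\in\R^k$ put $\mathsf G(u)=(G(u_1),\dots,G(u_k))$.

The map $G$ computes parities. Put $\xi_j=(1-1/\lambda)\lambda^{2-2j}$. For $b\in\{0,1\}^\ell$ and $t\in J$, the point $\xi=\sum_jb_j\xi_j+\lambda^{-2\ell}t$ satisfies
\begin{equation}\label{eq:parity}
\xi\in I,\qquad G^{2\ell}(\xi)=(-1)^{b_1+\dots+b_\ell}\,t .
\end{equation}
Moreover, $\xi$ has exactly $2\ell$ digits, and every second one is $0$. Indeed, let $\xi'$ be the point formed from $b_2,\dots,b_\ell$. Then $\xi=\phi_0\phi_0(\xi')$ if $b_1=0$, and $\xi=\phi_1\phi_0(-\xi')$ if $b_1=1$. The claims follow by induction, since $G$ is odd.

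\subsection{The Nominal Flow}
For $0<\varrho'\ll\varrho\ll1$ define the planar map
\[
h(u,z)=\big(G(u)-\varrho'z(\lambda^2-G'(u)^2)^2,\ \varrho u+\varrho'zG'(u)\big).
\]
On the line $z=0$ it is injective, with Jacobian $\varrho'\big(G'^2+\varrho(\lambda^2-G'^2)^2\big)>0$. For small $\varrho'$ it therefore embeds $[-4,4]\times[-2,2]$ into itself and preserves orientation. Let $H$ apply $h$ successively to $(u_1,z),\dots,(u_k,z)$. On $Q=[-3,3]^k\times[-1,1]$,
\begin{equation}\label{eq:H}
H(u,z)=(\mathsf G(u),0)+E(u,z).
\end{equation}
The $i$-th component of $E$ vanishes when $u_i$ is in a branch. We take $\varrho$ so small that $\|E\|_{C^1}\le\varrho_1/2$. Here $\varrho_1$ is a small constant, depending only on $G$ and $k$, as required in the Appendix.

By the disc and isotopy extension theorems \cite[Chapter 8]{hirsch}, $H|_Q$ is realized by a compactly supported isotopy of $\R^{k+1}$. Write $y=(u,z)$ and $\tau\in\R/4\mathbb Z$. Let $f_*$ be the vector field with $\dot\tau=1$ that keeps $y$ constant for $\tau\in[0,3]$ and performs this isotopy for $\tau\in(3,4)$.

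Since $H(Q)\subset\intr Q$, the forward orbit of $Q\times\{0\}$ is a compact subset of the basin of a compact asymptotically stable set. A sublevel set $\X$ of a smooth Lyapunov function \cite{wilson} contains this orbit in its interior, and $f_*$ points strictly inward on $\partial\X$. Every trajectory from $\X$ meets $\intr Q\times\{0\}$ within a bounded time. We embed a solid torus containing $\X$ into $\R^{k+2}=\R^d$ and cut off the field outside a neighborhood of $\X$.

Next we create the equilibrium. Let $y_*=(2,\dots,2,0)$, and for $\tau\in[1,2]$ replace $f_*$ by
\[
\dot y=-\chi_1(y)\beta_1(\tau)(y-y_*),\qquad\dot\tau=1-\chi_2(y)\beta_2(\tau).
\]
The four cutoffs are smooth and nonnegative, with these properties:
\begin{itemize}
\item $\chi_2=1$ on $B(y_*,1/8)$, with support in $B(y_*,1/4)$;
\item $\chi_1=1$ on $B(y_*,1/4)$, with support in $B(y_*,1/2)$;
\item $\beta_1$ has support in $(1,2)$ and equals $1$ on the support of $\beta_2$;
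\item $\beta_2$ takes the value $1$ exactly twice, both times with nonzero derivative.
\end{itemize}
The resulting field is $f_0$. It has two equilibria in $\X$: a hyperbolic sink, which we place at the origin of $\R^d$, and a hyperbolic saddle with one unstable direction. The target set is $\OO=B(y_*,3/5)\times[0,3]$.

\subsection{The Tables}
A \emph{word} $w$ of length $L$ is a $k\times L$ array of digits. It defines a map $\phi_w:\R^k\to\R^k$ that acts on coordinate $i$ by $\phi_{w_{i1}}\circ\dots\circ\phi_{w_{iL}}$. A \emph{codeword of level $\ell\ge1$} has length $L=p(\ell+1)+2$. Its first row consists of, in order:
\begin{itemize}
\item $p$ ones;
\item $\ell$ groups, each formed by $-1$ followed by $p-1$ arbitrary digits;
\item the digit $0$, and then $0$ or $-1$, chosen to make the number of zeros in the row even.
\end{itemize}
The other rows are arbitrary. Three properties follow. No codeword is a prefix of another, so the cubes $\phi_w((I^+)^k)$ are disjoint. In the first row of a concatenation, $p$ consecutive ones begin only where a codeword begins. Finally,
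\begin{equation}\label{eq:shift}
\phi_w(u+te_1)=\phi_w(u)+\lambda^{-L}te_1 .
\end{equation}

At level $\ell$, choose disjoint sets $\mathcal C_{\ell,1},\dots,\mathcal C_{\ell,\ell}$ of $K_\ell=\lfloor3^{k(p-1)\ell}/\ell\rfloor$ codewords each. Put $T=(\ell+\lceil\sqrt\ell\rceil)L$. Both $L$ and $T$ depend on $\ell$. Let $\chi$ be smooth, equal to $1$ on $I^k$, and supported in the interior of $(I^+)^k$. Assign a bit $\theta(w)$ to each chosen codeword and set
\[
\kappa_\theta(u)=\sum_{\ell\ge\ell_0}\ \sum_{j=1}^{\ell}\ \sum_{w\in\mathcal C_{\ell,j}}\theta(w)\,\xi_j\,\lambda^{(j-1)L-T}\,\chi\big(\phi_w^{-1}(u)\big).
\]
The part of level $\ell$ has $C^s$ norm at most $C_s\lambda^{(s-\sqrt\ell)L}$. Hence $\kappa_\theta$ is smooth, and each of its $C^s$ norms is bounded uniformly in $\theta$ and tends to zero as $\ell_0\to\infty$.

Take $\beta_3\ge0$ with support in $(2,3)$ and integral $1$. Take $\chi_3$ with support in $(-1,1)$ and equal to $1$ on $[-\frac12,\frac12]$. The hard flows are
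\[
f_\theta=f_0+\beta_3(\tau)\chi_3(z)\kappa_\theta(u)\,\partial_{u_1}.
\]
The hard discrete-time systems are $u\mapsto\mathsf G(u+\kappa_\theta(u)e_1)$ on $[-3,3]^d$, with the fixed point $(2,\dots,2)$.

\begin{proposition}[The DOA contains the parity pattern]\label{prop:cells}
Let $\ell\ge\ell_0$, and let $o$ be the word of length $T-\ell L$ whose digits all equal $-1$. For $w_j\in\mathcal C_{\ell,j}$, the box
\[
\phi_{w_1\cdots w_\ell o}\big((\lambda^{-2\ell}J)^k\big)\times[-\tfrac12,\tfrac12]\times[0,1]
\]
lies in $\A_{f_\theta}$ if $\sum_j\theta(w_j)$ is even, and misses $\A_{f_\theta}$ if the sum is odd. For the discrete-time systems the same holds without the last two factors.
\end{proposition}

\section{Conclusions}
A DOA can be determined by few snapshots and still be poorly approximated by level sets from every small, fixed function space. For the flows constructed here, additional smoothness keeps improving the rate attained by composition, while the order of every level-set scheme stays bounded. The difficulty lies in representing long-time behavior linearly, since the one-step regression is accurate.

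Several questions remain open. For flows, the best worst-case order lies between $1$ and $d/(d-2)$, and we do not determine it. We have no matching upper bound for the volume barrier. Under Assumption \ref{as:chaos} we prove order $o(s)$ and do not know whether the order stays bounded. Finally, the removal of spurious components proposed in \cite{tang} falls outside Definition \ref{def:scheme}, and it is unknown whether it can overcome the barrier.

\appendix
\section{Proofs for Propositions and Theorems}

\subsection{Proof of Lemma \ref{lem:sign}}
We may assume that $P$ has exactly $r$ sign changes.

\emph{A dual polynomial.} Select one integer from each of the $r+1$ maximal intervals on which $P$ is constant. The divided difference at these points annihilates polynomials of degree less than $r$. Its coefficients alternate, so after multiplication by $\pm1$ they have the signs of $P$. Sum over all selections, divide the coefficient at $t$ by $\binom mt$, and rescale. This gives $\psi$ with $P(t)\psi(t)\ge1$ for all $t$, and $\sum_t\binom mt\psi(t)\pi(t)=0$ whenever $\deg\pi<r$.

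The average of $\prod_{j\in S}(-1)^{b_j}$ over $\{b\in\{0,1\}^m:\sum_jb_j=t\}$ is a polynomial in $t$ of degree at most $\#S$. Therefore
\[
\psi(b_1+\dots+b_m)=\sum_{\#S\ge r}c_S\prod_{j\in S}(-1)^{b_j}.
\]
Put $C_P=\sum_Sc_S^2$, which is at least $1$ by Parseval's identity. For parity take $\psi=P$, so that $C_P=1$.

\emph{A projection with constant diagonal.} Let $M=K^m$. The claim is trivial if $N\ge M$. Otherwise write the elements of $V$ as $w\mapsto\langle\mathsf c,v_w\rangle$ with $\mathsf c,v_w\in\R^N$. There are finitely many strict sign patterns, so a small perturbation puts the $v_w$ in general position without losing any realized pattern. Invertible linear maps and positive rescalings of the $v_w$ also preserve the patterns. By Lemma \ref{lem:forster} we may thus assume that $|v_w|=1$ and $\sum_wv_wv_w^\top=(M/N)I$. The orthogonal projection onto $V$ is then $\Pi_{ww'}=(N/M)\langle v_w,v_{w'}\rangle$, and
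\[
\sum_{w'}\Pi_{ww'}^2=\Pi_{ww}=N/M .
\]

\emph{A necessary condition.} Let $\psi_\theta(w)=\psi(\sum_j\theta_j(w_j))$ and $Y=\Pi\psi_\theta$. If $g\in V$ has the strict signs $\sigma_\theta$, then
\[
\|g\|_1\le\langle\psi_\theta,g\rangle=\langle Y,g\rangle\le\|Y\|_\infty\|g\|_1 .
\]
Hence $|Y_w|\ge1$ for some $w$.

\emph{Its probability.} Splitting $w'$ into its coordinates inside and outside $S$ gives
\[
Y_w=\sum_{\#S\ge r}\ \sum_{w'_S}c_S\Big(\sum_{w'_{S^c}}\Pi_{ww'}\Big)\prod_{j\in S}(-1)^{\theta_j(w_j')}.
\]
Different pairs $(S,w'_S)$ give different monomials in independent signs. By orthogonality and the Cauchy--Schwarz inequality,
\[
\mathbb EY_w^2\le\sum_{\#S\ge r}c_S^2\,K^{m-\#S}\,\frac NM\le\frac{C_PN}{K^r}.
\]
Lemma \ref{lem:bonami} and Markov's inequality give $\Pr(|Y_w|\ge1)\le(C_Pq^mN/K^r)^{q/2}$. Summing over $w$ completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:transfer}}
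Call $\theta$ \emph{exceptional} if some level set of $V$ satisfies $\sum_w|\mathbb M\cap D_w|/|D_w|\le1/2$. This depends on $f$ only through $\sigma_\theta$. If $\theta$ is not exceptional, every level set misclassifies a part of $\bigcup_wD_w$ of volume greater than $\upsilon/2$, and both bounds follow.

Draw a uniform point from each $D_w$, independently of $\theta$. For exceptional $\theta$, the corresponding level set classifies all these points correctly with probability at least $1/2$. After a small shift of the threshold, $\sigma_\theta$ is then a strict sign pattern of $V+\R\mathbf 1$ restricted to the points. For fixed points, Lemma \ref{lem:sign} bounds the probability of this event. Fubini's theorem gives \eqref{eq:failure}. \qed

\subsection{Proof of Proposition \ref{prop:cells}}
Put $b_j=\theta(w_j)$. Number the revolutions in $\tau$ from $0$. As long as $u\in I^k$ and $|z|\le1/2$, a revolution first follows $\dot u=\kappa_\theta(u)e_1$ for unit time and then applies $H$. By \eqref{eq:H}, $H$ preserves the bound $|z|\le1/2$, and it acts on $u$ as $\mathsf G$ when all coordinates lie in branches.

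We claim that, for some fixed $t\in J^k$, revolution $(j-1)L$ starts at
\[
u=\phi_{w_j\cdots w_\ell o}\Big(\lambda^{-2\ell}t+\sum_{i<j}b_i\xi_ie_1\Big),\qquad j=1,\dots,\ell+1 .
\]
This holds for $j=1$. Suppose that it holds for some $j\le\ell$. By \eqref{eq:parity}, the argument lies in $I^k$ both before and after adding $b_j\xi_je_1$. The segment between the two images therefore lies in $\phi_{w_j}(I^k)$, where $\kappa_\theta$ equals $b_j\xi_j\lambda^{(j-1)L-T}$. The word $w_j\cdots w_\ell o$ has length $T-(j-1)L$, and $o$ contains no zeros. By \eqref{eq:shift}, the perturbation thus adds exactly $b_j\xi_je_1$ to the argument. During the next $L-1$ revolutions the digits of $u_1$ do not begin with $p$ ones, so $\kappa_\theta(u)=0$. The $L$ applications of $\mathsf G$ remove $\phi_{w_j}$, which proves the claim.

From then on $\kappa_\theta(u)=0$, because the remaining digits of $u_1$ contain no two consecutive ones. By \eqref{eq:parity}, after $T+2\ell$ revolutions $u=(\pm t_1,t_2,\dots,t_k)$, with sign $(-1)^{\sum_jb_j}$. One revolution later, $y$ is within $\varrho_1$ of $(\pm2,2,\dots,2,0)$.

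For the plus sign, $y$ stays in $B(y_*,1/8)$, so $\dot\tau=1-\beta_2(\tau)$ and the trajectory converges to the sink. For the minus sign, $u_1\le-1-a/2$ at all later returns, so the trajectory never enters $\OO$. The argument for maps is the same, without $z$ and $\tau$. \qed

\subsection{Proof of Theorem \ref{th:barrier}}
Take $\ell_0$ large enough for the family to lie in the given neighborhood. Let $\delta_\ell=\lambda^{-T-2\ell}$, and let the $D_w$ be the boxes of Proposition \ref{prop:cells}, shrunk by one half about their centers. They satisfy the hypotheses of Lemma \ref{lem:transfer} with
\[
P(t)=(-1)^t,\qquad m=r=\ell,\qquad K=K_\ell,\qquad\delta=c\delta_\ell,\qquad\upsilon=c\delta_\ell^k .
\]
As $\ell\to\infty$, we have $\log(1/\delta_\ell)\sim p\ell^2\log\lambda$ and $K_\ell^\ell=\delta_\ell^{-\gamma+o(1)}$.

By \eqref{eq:gamma} we can choose $\gamma'$ with $k/(1+\eta)<\gamma'<\gamma$. Given a large $N$, take the least $\ell\ge\ell_0$ with $N+1\le\delta_\ell^{-\gamma'}$. Then $\delta_\ell=N^{-1/\gamma'+o(1)}$ and $\ell\asymp\sqrt{\log N}$. Take $q=\ell$, so that $q^m=\delta_\ell^{-o(1)}$. The probability \eqref{eq:failure} is then at most $e^{-c\ell^3}\le N^{-c'\sqrt{\log N}}$.

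This remains summable in $N$ after multiplication by the polynomial length of the list. By the Borel--Cantelli lemma, almost surely and for all large $N$,
\[
\res_N(f_\theta)\ge c\delta_\ell\ge N^{-(1+\eta)/k},\qquad\vol_N(f_\theta)\ge c\delta_\ell^k\ge N^{-1-\eta}.
\]
This proves both parts. \qed

\subsection{Proof of Theorem \ref{th:general}}
We use the Smale--Birkhoff horseshoe, the inclination lemma, the H\"older continuity of hyperbolic splittings, and linearization in one dimension; see \cite{katok}.

\emph{Step 1: the horseshoe.} Take small cross-sections $\Sigma_0$ through a point $x_\circ\in\Gamma$ and $\Sigma_1$ through a point of the homoclinic orbit. There are a compact set $\Lambda\subset(\Sigma_0\cup\Sigma_1)\cap\intr\X$ and a smooth map $H$, defined near $\Lambda$ by following trajectories, with these properties:
\begin{itemize}
\item Trajectories do not meet $\Sigma_1$ between successive iterates.
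\item The sequence of visited sections conjugates $H|_\Lambda$ to the shift on $\{0,1\}^{\mathbb Z}$, and $x_\circ$ has the zero code.
\item There is a H\"older unit vector field $e$ on $\Lambda$ with $\mathrm DH(x)e(x)=\mu(x)e(Hx)$, where $|\mu|\ge2$ and $\mu_\circ:=\mu(x_\circ)>0$.
\item A complementary invariant bundle is contracted by a factor of at most $1/2$.
\end{itemize}
Since $H$ is Lipschitz, points whose codes differ in one of the positions $0,\dots,L-1$ are at least $e^{-C_0L}$ apart. The constants $C_0$ and, below, $C_1$ depend only on the horseshoe.

\emph{Step 2: the predicate.} Parametrize the local unstable curve of $x_\circ$ by a smooth $\Phi$ with $\Phi(0)=x_\circ$, $\Phi'(0)=e(x_\circ)$ and $H\Phi(t)=\Phi(\mu_\circ t)$. Label $t\in\R$ by $+1$ or $-1$ according as $\Phi(\mu_\circ^{-i}t)$ lies in $\A$ or in $\A'$ for large $i$. The label is defined and locally constant on an open dense set, and it is invariant under multiplication by $\mu_\circ$.

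By the inclination lemma, a half of the unstable curve that contains a transverse homoclinic point accumulates on both halves. It therefore meets both basins. Reversing $e$ if necessary, we conclude that the label alternates infinitely often on $(0,1)$. Given $r$, we can thus choose a large $m$ and then $t_0\in(0,1)$ so that
\[
P(t)=\text{the label of }(t_0+t)/m,\qquad t=0,\dots,m,
\]
is defined for all $t$ and changes sign at least $r$ times.

Let $\Delta=\mu_\circ^{-i}/m$. We claim that for any constant $C$, if $i$ is large, the ball
\begin{equation}\label{eq:landing}
B\big(x_\circ+\Delta(t_0+t)e(x_\circ),\,C\Delta^2\big)\cap\Sigma_0
\end{equation}
lies in $\A$ when $P(t)=1$ and in $\A'$ when $P(t)=-1$. Its points are within $O(\Delta^2)$ of $\Phi(\Delta(t_0+t))$. In a suitable norm, $H$ is $\mu_\circ^{3/2}$-Lipschitz near $x_\circ$. For a fixed large $i_0$, the map $H^{i-i_0}$ therefore takes the ball to within $O(\Delta^{1/2})$ of $\Phi(\mu_\circ^{-i_0}(t_0+t)/m)$. The basins are open, so the claim follows.

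For fixed $\Delta$, these compact balls enter trapping neighborhoods in bounded time. Their membership in the DOA is thus unchanged by sufficiently small perturbations of $f_0$ that vanish near $0$.

\emph{Step 3: codewords.} Let $L=p^2$. Below, $o(1)$ refers to $p\to\infty$ with $m$, $s$ and $\Delta$ fixed. A codeword is now a binary word of length $L$ that begins with $p$ ones and a zero, has a zero at every later position divisible by $p$, and ends with $p$ zeros. There are $2^{L-O(p)}$ codewords. In a concatenation, $p$ consecutive ones begin only where a codeword begins.

Let $\mu(w)$ be the product of $\mu$ over $L$ steps of the periodic orbit with code $\cdots www\cdots$. Since $\log|\mu(w)|=O(L)$, a fraction at least $c/L^2$ of the codewords have the same $\mu(w)$ up to a factor $1+O(1/L)$. From these choose disjoint sets $\mathcal C_1,\dots,\mathcal C_m$ of size $K=\lceil2^{L/2}\rceil$, and one further word $w_*$.

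For $w\in\prod_j\mathcal C_j$, let $x_w\in\Lambda$ have the code $\cdots00\,w_1\cdots w_mw_*\,00\cdots$, with $w_1$ starting at position $0$. Put
\[
s'=\lceil2C_0s\rceil,\qquad T=(m+1+s')L,\qquad M_i=\prod_{i\le i'<T}\mu(H^{i'}x_w).
\]
Each $w_j$ is preceded by $p$ zeros and followed by $p$ ones, as in its periodic code. By H\"older continuity, its block contributes $\mu(w_j)(1+o(1))$ to the product. The codes of all $x_w$ agree from position $mL-p$ on. Consequently, for $j=1,\dots,m$,
\[
M_{(j-1)L}=\overline M_j(1+o(1)),\qquad e(H^{(j-1)L}x_w)=e_*+o(1),
\]
uniformly in $w$. Here $\overline M_j$ does not depend on $w$, and $e_*$ is the value of $e$ at the point with zeros in all negative positions and ones elsewhere.

\emph{Step 4: the perturbation.} Put $v_j=\Delta e_*/\overline M_j$, so that $|v_j|\le C2^{-s'L}$. For $w_j\in\mathcal C_j$, consider the points of $\Lambda$ whose code starts with $w_j$. Take a cutoff on $\Sigma_1$ that equals $1$ within distance $e^{-C_0L}/8$ of this set and vanishes beyond distance $e^{-C_0L}/4$. The supports are disjoint, and the $C^s$ norms are $O(e^{C_0sL})$.

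Multiply each cutoff by $\theta_j(w_j)v_j$. Add the sum to $f_0$ in a fixed flow box just after $\Sigma_1$, with a time profile of integral $1$. The resulting field $f_\theta$ satisfies
\[
\|f_\theta-f_0\|_{C^s}\le Ce^{C_0sL}2^{-s'L}\longrightarrow0 .
\]

\emph{Step 5: the response.} Start on $\Sigma_1$ within $\Delta^2/|M_0|$ of $x_w+t_0v_1$. Let $d_i=\alpha_ie(H^ix_w)+d_i'$ be the deviation from $H^ix_w$, where $d_i'$ is in the stable bundle. We show by induction that $|M_i||d_i|\le4(m+1)\Delta$.

While this bound holds, the deviation is $O(2^{-s'L})=o(e^{-C_0L})$ for $i\le(m+1)L$. For later $i\le T$ the trajectory avoids the flow box. So the perturbation acts only at the times $(j-1)L$, where it translates by $\theta_j(w_j)v_j$. Such a translation adds $\theta_j(w_j)\Delta+o(1)$ to $M_i\alpha_i$, and it adds $o(1)$ to $|M_i||d_i'|$.

The linear part of $H$ preserves $M_i\alpha_i$ and decreases $|M_i||d_i'|$. Since $|M_i|\ge2^{T-i}$, the nonlinear part changes each of them by $O(|M_i||d_i|^2)=O(\Delta^22^{i-T})$. These errors sum to $O(\Delta^2)$, which closes the induction for small $\Delta$ and large $p$.

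Since $H^Tx_w\to x_\circ$, the trajectory arrives at
\[
x_\circ+\Delta\Big(t_0+\sum_j\theta_j(w_j)\Big)e(x_\circ)+O(\Delta^2)+o(1).
\]
The constant in $O(\Delta^2)$ is independent of $\Delta$ and $p$. Fix $\Delta$ small and then take $p$ large. By \eqref{eq:landing}, the fate of the trajectory is given by $\sigma_\theta(w)$.

\emph{Step 6: counting.} We have $|M_0|\le e^{CT}$, and distinct $x_w$ are at least $e^{-C_0mL}$ apart. Flow the initial discs slightly backward. They then contain balls $D_w$ that satisfy the hypotheses of Lemma \ref{lem:transfer} with $\delta=e^{-C_1(m+s)L}$ and $\upsilon=c\delta^d$.

Given a large $N$, take the least $p$ with $K^{r/2}\ge N+1$. Then $L\asymp\log N$ and $L\le8(\log N)/r$. With $q=L$, the bound \eqref{eq:failure} is smaller than any fixed negative power of $N$. Hence some $\theta$ defeats every space in the list. For $s\ge m$ we have $\delta\ge N^{-16C_1s/r}$. It remains to choose $r>32C_1d/\eta$ in Step 2 and to put $s_0=m$. \qed

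\subsection{Proof of Proposition \ref{prop:upper}}
Apply Lemma \ref{lem:local} to the Taylor polynomial of $F$ at $x$. This gives $|\widehat F(x)-F(x)|\le C\hh^s=:\eps$ on $\X$, so the orbits of $\widehat F$ are $\eps$-chains. By Assumption \ref{as:shadow}, each point of $\widehat\A\setminus\A$ is within $C_*\eps$ of $\A$. Likewise, each point of $(\A\cap\X)\setminus\widehat\A$ is within $C_*\eps$ of the complement of $\A$. In both cases the point is within $C_*\eps$ of $\partial\A$. \qed

\subsection{Proof of Theorem \ref{th:optimal}}
We return to the notation of Section \ref{sec:example}. In Steps 1--4 the constants are uniform for $\|f-f_0\|_{C^1}\le\rho_0$, with $\rho_0$ small.

\emph{Step 1: the target set.} Consider a trajectory of $f_0$ starting in $\OO$. If it reaches $\tau=4$, it returns in $B(y_*,1/8)$ and converges to the sink. Otherwise it spends infinite time where $\chi_2\beta_2\ne0$, because $\dot\tau=1$ elsewhere. Then $y\to y_*$, and the trajectory converges to the sink or to the saddle. Both unstable separatrices of the saddle tend to the sink.

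By compactness and the stable manifold theorem, this description persists for $f$ near $f_0$. Indeed, within a bounded time each trajectory from $\OO$ comes close to one of the equilibria. Near the saddle, it either lies on the stable manifold or leaves close to a separatrix.

Let $\widetilde\A$ be the open set of points whose trajectories meet $\intr\OO$. We have shown that $\A\subset\widetilde\A$ and that $\widetilde\A\setminus\A$ lies in the stable manifold of the saddle, a null set. In particular, $\A$ is dense in $\widetilde\A$.

The field $\widetilde f=f-f_0+f_*$ agrees with $f$ outside a compact subset of $\intr\OO$. Its return map on $Q$ is $H_f=(\mathsf G,0)+E_f$, with $\|E_f\|_{C^1}\le\varrho_1$. A point $(y,0)$ with $y\in Q$ lies in $\widetilde\A$ exactly when some iterate $H_f^j(y)$ has $u_i\ge1+a/2$ for all $i$.

\emph{Step 2: shadowing for $H_f$.} Suppose that $y_0\in H_f(Q)$ and $|y_{j+1}-H_f(y_j)|\le\eps$ for all $j\ge0$. Let $T_i\le\infty$ be the first time at which coordinate $i$ is outside the branches. Its multiplier $G'(u_i)$ is $\pm\lambda$ before $T_i$, is bounded at $T_i$, and is zero afterward. Let $A_j$ be the diagonal matrix of these multipliers, with a zero for $z$.

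The operator $(d_j)\mapsto(d_{j+1}-A_jd_j)$ on $\ell^\infty$ has a right inverse whose norm is bounded in terms of $G$ and $k$. To construct it, set coordinate $i$ to zero at time $T_i$ and solve backward and forward. If $T_i=\infty$, use the backward geometric series. Solve for $z$ forward from zero.

The sequence $y_j+d_j$ is an orbit if and only if
\[
d_{j+1}-A_jd_j=H_f(y_j+d_j)-y_{j+1}-A_jd_j .
\]
The right side has norm at most $\eps$ at $d=0$. On the ball of radius $C\eps$ its Lipschitz constant is at most $\varrho_1+O(\eps)$. For small $\varrho_1$ and $\eps$, the contraction principle gives an orbit with $|d_j|\le C\eps$ for all $j$.

\emph{Step 3: the resolution.} Since $F(\X)\subset\intr\X$, chains with small $\eps$ stay in $\X$. An $\eps$-chain from $x$ defines a broken trajectory, with jumps of size at most $\eps$ at intervals $\Delta t$. The chain visits $\OO$ if and only if this trajectory meets $\OO$. The nontrivial direction follows from Step 1 by compactness, because both equilibria lie in $\intr\OO$.

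If the broken trajectory meets $\OO$, continue it from the first meeting by the exact flow of $\widetilde f$. In either case we obtain a broken trajectory of $\widetilde f$. Each revolution takes a bounded time and contains a bounded number of jumps. Comparison with exact trajectories over each revolution gives a sequence $(y_j)$ as in Step 2, with error $C\eps$. Its first point lies on the exact $\widetilde f$-trajectory of $x$ and is reached in bounded time.

The broken trajectory meets $\OO$ exactly when the $y_j$ eventually lie within $2\varrho_1$ of $y_*$. This happens exactly when the shadowing orbit lies in $\widetilde\A$. Flowing back for a bounded time gives a point $x'$ with
\begin{equation}\label{eq:shadow}
|x'-x|\le C\eps,\qquad x'\in\widetilde\A\iff\text{the chain visits }\OO .
\end{equation}
Since $\A$ is a dense subset of $\widetilde\A$, Assumption \ref{as:shadow} holds. Proposition \ref{prop:upper} gives the first bound in (i). Sites with $\hh\le Cn^{-1/d}$ then give the upper bound in (ii).

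\emph{Step 4: the volume.} Fix an integer $\bar T$ and put $\lambda'=(3+\lambda)/2$. For true orbits in $Q$, define $T_i$ as in Step 2, but capped at $\bar T$. Group the initial points into classes according to:
\begin{itemize}
\item the times $T_i$ and the branches visited before them;
\item the interval of a grid of mesh $\lambda'^{\,T_i-\bar T}$ containing $u_i$ at time $T_i$, and the sign of $G(u_i)$ at that time;
\item the interval of a grid of mesh $\lambda'^{-\bar T}$ containing the initial $z$.
\end{itemize}
Let $d_j$ be the difference of two orbits in one class, and put $Z=\max_{j\le\bar T}\lambda'^{\,\bar T-j}|d_j|_\infty$. The weighted $i$-th component is at most $(\lambda'+C\varrho_1)Z/\lambda$ before $T_i$, at most $1$ at $T_i$, and at most $C+C\varrho_1Z$ afterward. The weighted $z$-component is at most $1+C\varrho_1Z$. For small $\varrho_1$ it follows that $Z\le C$. Each class thus has volume at most $C\lambda'^{-(k+1)\bar T}$.

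For given $(T_i)$ there are at most $C\lambda'^{\,\bar T}\prod_i3^{T_i}\lambda'^{\,\bar T-T_i}$ classes. Their total volume is at most $C\prod_i(3/\lambda')^{T_i}$. Summing over $(T_i)$ gives
\begin{equation}\label{eq:survive}
\big|\{y\in Q:\max_iT_i=\bar T\}\big|\le C(3/\lambda')^{\bar T}.
\end{equation}

If all $T_i<\bar T$, then $|u_i|\ge1+3a/4$ for every $i$ at time $\bar T$. Let $L_0\ge2$ be a Lipschitz constant of $H_f$. All initial points within distance $cL_0^{-\bar T}$ then have the same final signs, and hence the same membership in $\widetilde\A$.

By \eqref{eq:shadow}, a point of $(\widehat\A\,\triangle\,\widetilde\A)\cap\X$ is within $C\hh^s$ of a point with the opposite membership in $\widetilde\A$. It must therefore reach the set in \eqref{eq:survive} in bounded time, for an integer $\bar T\ge\log(\hh^{-s})/\log L_0-C$ that is the same for all such points. Since $\widetilde\A\setminus\A$ is null, the second bound in (i) follows with $\alpha=\log(\lambda'/3)/\log L_0$.

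\emph{Step 5: the lower bound in (ii).} Let $x_\circ$ be the point with $u=(-1,\dots,-1)$, $z=0$ and $\tau=1/2$. Let $o$ be a word of any length whose digits all equal $-1$. As in Proposition \ref{prop:cells}, the box over $\phi_o(J^k)$ lies in $\A_{f_0}$, and the box over $\phi_o((-J)\times J^{k-1})$ misses $\A_{f_0}$. Hence every small ball $B(x_\circ,\eps)$ contains two balls of radius $c\eps$, one inside the DOA and one outside it.

Put $x_\circ'=S_{f_0}^{-\Delta t}(x_\circ)$. Take a fixed cutoff $\chi_0$ that equals $1$ near $x_\circ$ and $x_\circ'$ and vanishes near $0$. Let $f_v$ be the push-forward of $f_0$ by $\mathrm{id}+\chi_0v$. For all $v$ in a fixed small ball, $f_v\in\mathcal F_s(\rho/2)$.

Given $n$ sites, comparison of volumes yields a $v$ for which $x_\circ+v$ and $x_\circ'+v$ are at distance at least $cn^{-1/d}$ from all sites. The time-$\Delta t$ map of $f_v$ is uniformly bi-Lipschitz and sends $x_\circ'+v$ to $x_\circ+v$. Hence a ball $B(x_\circ+v,h)$, with $h=c'n^{-1/d}$, contains no site and no successor of a site.

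Let $\eps=c''h^s$ with $c''$ small. Choose balls $B_+,B_-\subset B(x_\circ+v,\eps)$ of radius $c\eps$, inside and outside $\A_{f_v}$ respectively. A rescaled cutoff gives a diffeomorphism $\Psi$, supported in $B(x_\circ+v,h)$, that translates $B_+$ onto $B_-$ and satisfies $\|\Psi-\mathrm{id}\|_{C^s}\le Cc''$.

Since $s\ge2$, the push-forward $f'=\Psi_*f_v$ belongs to $\mathcal F_s(\rho)$. It has the same snapshots as $f_v$, because $\Psi$ fixes all sites and their successors. But $B_-$ lies in $\A_{f'}=\Psi(\A_{f_v})$ and misses $\A_{f_v}$. Any estimate thus misclassifies the center of $B_-$ for one of the two systems. For that system its resolution is at least $c\eps$, which is of order $n^{-s/d}$. \qed

\end{document}
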